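\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{openproblem}{Open Problem}

\newcommand{\zo}{\{0,1\}}
\newcommand{\Pt}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\derand}{\mathsf{prBPP}=\mathsf{prP}}
\newcommand{\Conn}{\mathrm{Conn}}
\newcommand{\Fib}{\mathcal F}
\newcommand{\Orc}{\mathcal O}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title[Description Reconfiguration Across Universal Machines]{Description Reconfiguration Across Universal Machines:\\ One-Way Functions, Giant Components, and Random Oracles}
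\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The fiber of a string is the graph of all programs of one length that print it within a deadline, with edges given by single bit flips.
Myrisiotis (arXiv, 2026) built universal machines for which connectivity of two programs in a fiber is $\PSPACE$-complete, and asked whether the choice of machine matters.
We prove conditional and relativized lower bounds for every adjunction-universal machine, together with converses.
If one-way functions exist, then for every such machine the problem lies outside $\BPP$, and it is mildly hard on average at infinitely many lengths.
Relative to a random oracle, for every such machine, all of unrelativized $\PSPACE$ reduces to the problem by deterministic many-one reductions that query the oracle.
If $\Pt=\NP$, then some such machine puts the problem in $\Pt$.
Hence unconditional $\PSPACE$-hardness for all machines would show that $\Pt\ne\PSPACE$ implies $\Pt\ne\NP$.
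We also obtain a geometric characterization of one-way functions.
Call a component giant if its size exceeds the deadline.
Assuming $\derand$, some adjunction-universal machine has unique giants on average over polynomial-time samplers if and only if infinitely-often one-way functions do not exist.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A string usually has many programs of a given length that print it within a given time.
Myrisiotis \cite{Myr26} arranged them in a graph, the \emph{fiber} of the string, by joining programs at Hamming distance one.
The language $\Conn(V)$ asks, for a machine $V$, a target string, a unary deadline and two programs, whether the programs lie in one component of the fiber.

The machines considered are \emph{adjunction-universal}: every machine $M$ has a code $h$ such that $V(hz)$ reproduces $M(z)$ with polynomial overhead.
All such machines define essentially the same time-bounded Kolmogorov complexity, yet their fibers can differ sharply.
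Myrisiotis proved that $\Conn(V)$ always lies in $\PSPACE$, and that it is $\PSPACE$-complete for several specially built machines.
Open Problem~1 of that paper asks whether it is $\PSPACE$-complete for every machine satisfying the \emph{reference conditions}, which add to adjunction a requirement on auxiliary inputs.
In other words, is reconfiguring descriptions intrinsically hard, or was the hardness put there by the designer of the machine?

The obstacle is that a reduction controls only the programs that begin with $h$.
The machine decides what all the others print, and it can use them to bridge any gap that the reduction leaves.
The hardness proofs in \cite{Myr26} avoid bridges through a parity-protected encoding of machines.
The results there about arbitrary machines count components and give no computational hardness.

This paper shows that the existence of bridges is a cryptographic question.
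A machine that can invert functions, and can derandomize, can join the large components of a fiber.
One-way functions prevent this on every machine.

\subsection{Our Results}

Table~\ref{tab:results} lists the results with their assumptions.
A \emph{giant} is a component with more vertices than the deadline.
``On average'' means with failure probability at most $1/N$ at all large program lengths $N$, for every polynomial-time sampler of pairs of programs, at all deadlines above a polynomial determined by the sampler's time exponent (Definition~\ref{def:average}).

\begin{table}[ht]
\caption{Results for adjunction-universal machines $V$.}\label{tab:results}
\begin{tabular}{@{}p{.29\linewidth}p{.09\linewidth}p{.41\linewidth}p{.11\linewidth}@{}}
\toprule
Assumption & Machine & Conclusion & Theorem\\
\midrule
One-way functions & every & $\Conn(V)$ is not easy on average and not in $\BPP$ & \ref{thm:hard}\\
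Random oracle & every & $\Conn(V)$ is hard for unrelativized $\PSPACE$ & \ref{thm:oracle}\\
$\Pt=\NP$ & some & no fiber has two giants; $\Conn(V)\in\Pt$ & \ref{thm:worst}\\
Infinitely-often one-way functions & every & giants are not unique on average & \ref{thm:two-giants}\\
No such functions, and $\derand$ & some & giants are unique on average; $\Conn(V)$ is easy on average & \ref{thm:average}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{\emph{Hardness on every machine.}}
To our knowledge, no superpolynomial lower bound covering all adjunction-universal machines was known under a standard assumption.
Ordinary, polynomially secure one-way functions suffice.

\begin{theorem}[Informal; Theorem~\ref{thm:hard}]\label{pre:hard}
If one-way functions exist, then for every adjunction-universal machine $V$ the language $\Conn(V)$ is not easy on average, and in particular is not in $\BPP$.
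\end{theorem}

With a random oracle, the hardness reaches $\PSPACE$.

\begin{theorem}[Informal; Theorem~\ref{thm:oracle}]\label{pre:oracle}
Give all machines and reductions access to a random oracle.
With probability one, for every adjunction-universal $V$, the language $\Conn(V)$ is hard for unrelativized $\PSPACE$ under deterministic polynomial-time many-one reductions.
\end{theorem}

\paragraph{\emph{An easy machine.}}
If $\Pt=\NP\ne\PSPACE$, the answer to the open problem is negative.

\begin{theorem}[Informal; Theorem~\ref{thm:worst} and Corollary~\ref{cor:barrier}]\label{pre:worst}
If $\Pt=\NP$, some machine $V$ satisfying the reference conditions has at most one giant in each fiber, and $\Conn(V)\in\Pt$.
Consequently a positive answer to the open problem would prove that $\Pt\ne\PSPACE$ implies $\Pt\ne\NP$.
A negative answer would prove $\Pt\ne\PSPACE$.
\end{theorem}

\paragraph{\emph{A geometric characterization of one-way functions.}}
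On average, the geometric upper and lower bounds meet.

\begin{theorem}[Informal; Corollary~\ref{cor:characterization}]\label{pre:char}
Assume $\derand$.
Infinitely-often one-way functions exist if and only if no adjunction-universal machine has unique giants on average.
If they do not exist, $\Conn(V)$ is easy on average for some $V$ satisfying the reference conditions.
\end{theorem}

\subsection{Our Techniques}

\paragraph{\emph{Borrowing space across scales.}}
The fiber of a random string is small when the programs are only slightly longer than the string.
So a literal program for a pseudorandom string cannot usually be connected to a program holding its seed: the latter has many unused bits, and a short graph search would notice them.
This gives pairs that no machine connects, but does not yet make them hard to recognize.

For hardness, suppose that connectivity were easy, and concatenate blocks of polynomially growing lengths.
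If one block can be replaced by its seed along a path, the space released lets the next block be replaced too.
An efficient connectivity test cannot tell whether the earlier block is pseudorandom.
The later replacement therefore remains possible when the earlier block is truly random.
By induction, arbitrarily long blocks can be compressed with almost no spare space, which contradicts the first observation.

\paragraph{\emph{Joining the giants.}}
The easy machine has only two mode bits more than a base machine, so it cannot give each program a private route.
Instead it hashes out a sparse set of terminals that meets every large component, and routes each terminal to a hub chosen by its output.
A program on a route must work out which string to print, and this is an inversion problem.
Programs are released in phases, and each phase leaves enough room for all later ones.

\paragraph{\emph{Competing compressions.}}
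In the oracle reduction, each vertex of a graph has a seed that compresses a part of the target, and the parts of adjacent vertices overlap.
We show that any short program, on any machine, queries the seeds of a nearly independent set of nearly maximum size.
We also show that one bit flip changes this set only slightly.
A path in the fiber thus gives an approximate reconfiguration sequence, whose existence is $\PSPACE$-hard to decide.

\subsection{Other Related Work}

\paragraph{\emph{In-place computation.}}
The closest precedent for Sections~\ref{sec:hard} and~\ref{sec:easy} is the work of Cook, Ghentiyala, Mertz, Pyne and Sheffield \cite{CGMPS25}.
They show that a permutation computable in place can be inverted on average, by a counting argument from catalytic computation \cite{BCKLS14}.
They also use hypercube routing to compute functions in place with an oracle in the polynomial hierarchy.
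We use both ideas, and random bit-fixing routes go back to Valiant and Brebner \cite{VB81}.
What we add is the induction across scales, and a construction that merges components at all deadlines with constant length overhead.

\paragraph{\emph{Meta-complexity.}}
Kabanets and Cai observed that cryptography makes circuit minimization hard \cite{KC00}.
Liu and Pass characterized one-way functions by the average-case hardness of time-bounded Kolmogorov complexity \cite{LP20}.
Hirahara, Ilango, Lu, Nanashima and Oliveira characterized them by the failure of symmetry of information \cite{HILNO23}.
Theorem~\ref{pre:char} is a structural characterization of the latter kind.
Quantifying over all universal machines is familiar from work on reductions to random strings \cite{ABK06,AFG13}.

\paragraph{\emph{Random oracles and reconfiguration.}}
Ilango proved $\NP$-hardness of description-length problems with a random oracle \cite{Ila23}.
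From that work we take the use of short seeds that the reduction finds by brute force and that a program has no time to find.
Our encoding argument is in the style of Gennaro and Trevisan \cite{GT00}.
The new requirement is that the extracted solution change slowly along a path.
We reduce from the gap problem of Ohsaka \cite{Ohs23}, whose hardness rests on the theorem of Hirahara and Ohsaka \cite{HO24}, proved independently in \cite{GKMRW}.

\subsection{Discussion}

We do not settle the open problem unconditionally, and Theorem~\ref{pre:worst} says what either answer would require.
Theorem~\ref{pre:oracle} is evidence for a positive answer.
The oracle does not trivialize that theorem, since a language that lies in $\Pt^{\Orc}$ for almost every $\Orc$ lies in $\BPP$ \cite{BG81}.

Under $\derand$, the characterization by giants is exact.
For the average-case complexity of $\Conn(V)$ a gap remains: the lower bound uses security at all large lengths, whereas the upper bound uses inversion at all large lengths.

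\subsection{Open Problems}

\begin{openproblem}
Does a standard assumption, without oracles, make $\Conn(V)$ $\PSPACE$-hard for every adjunction-universal $V$?
\end{openproblem}

\begin{openproblem}
Can Theorem~\ref{pre:hard} be proved from infinitely-often one-way functions?
Can $\derand$ be removed from Theorem~\ref{pre:char}?
\end{openproblem}

\subsection*{AI Disclosure}
This paper, including its proofs, was produced by Claude, an AI system.

\subsection{Paper Organization}
Section~\ref{sec:prelim} collects definitions and cited results.
Section~\ref{sec:hard} proves the lower bounds from one-way functions.
Section~\ref{sec:easy} builds the machine with unique giants and derives the characterization.
Section~\ref{sec:oracle} gives the random-oracle reduction.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, and $Q_n$ is the Boolean cube on $\zo^n$.

\subsection{Machines and Fibers}

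We follow \cite{Myr26}.
Machines are deterministic multitape Turing machines.
A computation prints a string, rejects, or diverges.

\begin{definition}[Adjunction and fibers]
A machine $V$ is \emph{adjunction-universal} if there are a polynomial $q$ and a polynomial-time map from machines $M$ to codes $h=\langle M\rangle_V$ with the following property.
For every $z$, the computation $V(hz)$ has the same outcome as $M(z)$, and it halts within $q(T,|z|,|h|)$ steps if $M(z)$ halts in $T$ steps.
We call $M$ a \emph{source}.

The \emph{fiber} $\Fib_V(x,N,t)$ is the subgraph of $Q_N$ induced by the programs on which $V$ prints $x$ within $t$ steps.
The language $\Conn(V)$ consists of the tuples $(x,1^t,p,p')$ such that $p$ and $p'$ lie in one component of $\Fib_V(x,|p|,t)$.
We then write $p\sim_t p'$.
\end{definition}

The reference conditions also ask that $V$ run a machine supplied as an auxiliary input.
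Fibers use the empty auxiliary input, so the next fact is all we need about this condition.

\begin{fact}[{\cite[Definition 3.5, Proposition 3.22, Lemma 3.25]{Myr26}}]\label{fact:source}
Adjunction-universal machines exist, and $\Conn(V)\in\PSPACE$ for each of them.
Every adjunction-universal machine without auxiliary input extends to a machine that satisfies the reference conditions and has the same fibers.
\end{fact}

\subsection{Giants and Average-Case Notions}

\begin{definition}[Giants and rare events]\label{def:average}
A \emph{giant} of $\Fib_V(x,N,t)$ is a component with more than $t$ vertices.
A \emph{sampler of exponent $a$} is a probabilistic machine that, on input $1^N$, outputs two $N$-bit programs $p,p'$ in time $O(N^a)$.
An event concerning $(p,p',t)$ is \emph{rare} if for every $a$ there is a $b$ such that, for every sampler of exponent $a$, all sufficiently large $N$ and all $t\ge N^b$, its probability is at most $1/N$.

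The machine $V$ has \emph{unique giants on average} if it is rare that $p$ and $p'$ lie in different giants of one fiber at deadline $t$.
The language $\Conn(V)$ is \emph{easy on average} if, for some probabilistic polynomial-time $E$, it is rare that $E(1^t,p,p')$ errs on whether $p\sim_tp'$.
\end{definition}

\begin{lemma}[Unique giants make connectivity easy]\label{lem:search}
If no fiber of $V$ has two giants, then $\Conn(V)\in\Pt$.
If $V$ has unique giants on average, or if $\Conn(V)\in\BPP$, then $\Conn(V)$ is easy on average.
\end{lemma}

\begin{proof}
Check that both programs print the same target within $t$ steps.
Run a breadth-first search from each, stopping at $t+1$ vertices.
If either search exhausts its component, the answer is known; otherwise accept.
This takes polynomial time and errs only when the programs lie in different giants.
For the $\BPP$ case, compute the target from $p$ and reduce the error to $1/N$.
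\end{proof}

\subsection{One-Way Functions and Gap Reconfiguration}

A polynomial-time function is \emph{one-way} if no probabilistic polynomial-time algorithm inverts it on a uniform input with inverse-polynomial probability at infinitely many lengths.
It is \emph{infinitely-often one-way} if none does so at all large lengths.
The hypothesis $\derand$ is equivalent to the following: the acceptance probability of a circuit can be approximated within $\delta$ deterministically, in time polynomial in its size and $1/\delta$.

\begin{fact}[Pseudorandom generators; \cite{HILL99}]\label{fact:prg}
If one-way functions exist, there is a function $G(s,\ell)\in\zo^\ell$, computable in time $\poly(|s|+\ell)$, with this property.
For every polynomially bounded, efficiently computable $\ell(n)$, every probabilistic polynomial-time test has advantage $n^{-\omega(1)}$ in distinguishing $G(s,\ell(n))$, for uniform $s\in\zo^n$, from a uniform string.
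If infinitely-often one-way functions exist, the same reduction gives a $G$ for which no such test has advantage at least $1/2$ at all large $n$.
\end{fact}

\begin{fact}[Distributional inversion; \cite{IL89}, see also \cite{HILNO23}]\label{fact:invert}
Suppose that infinitely-often one-way functions do not exist.
For every polynomial-time $f$ and every $c$, there is a probabilistic polynomial-time $I$ such that, for all large $\ell$ and uniform $z\in\zo^\ell$, the pairs $(f(z),z)$ and $(f(z),I(1^\ell,f(z)))$ are within statistical distance $\ell^{-c}$.
\end{fact}

\begin{fact}[{Gap reconfiguration; \cite[Theorem 3.1]{Ohs23} with \cite{HO24}}]\label{fact:gap}
There are constants $B$ and $\varepsilon>0$ for which the following promise problem is $\PSPACE$-hard under polynomial-time many-one reductions.
The input is a CNF formula with three literals per clause and at most $B$ occurrences of each variable, together with two satisfying assignments.
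In a yes-instance, single-variable changes lead from one to the other through satisfying assignments.
In a no-instance, every sequence of single-variable changes between them contains an assignment satisfying less than a $1-\varepsilon$ fraction of the clauses.
\end{fact}

\section{Hardness Forced by One-Way Functions}\label{sec:hard}

Fibers of different targets are disjoint.
Hence, by Markov's inequality, for every machine $V$ and every $S>0$,
\begin{equation}\label{eq:small}
\Pr_{x\in\zo^\ell}\bigl[\Fib_V(x,N,t)\text{ has more than $S$ vertices}\bigr]\le 2^{N-\ell}/S .
\end{equation}

\subsection{Two Giants in One Fiber}

We first separate a literal program from a program holding a seed.

\begin{theorem}[Giants are not unique; previewed in Theorem~\ref{pre:char}]\label{thm:two-giants}
If infinitely-often one-way functions exist, no adjunction-universal machine has unique giants on average.
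\end{theorem}

\begin{proof}
Suppose that $V$ does, and take $G$ from Fact~\ref{fact:prg}.
For a constant $b$, define a source on inputs of large length $L$.
It reads a mode bit and then a string $y$ of length $\ell=L-1-\lceil(b+1)\log L\rceil$, and ignores the rest.
In mode $0$ it prints $y$.
In mode $1$ it prints $G(s,\ell)$, where $s$ consists of the first $\lfloor L/2\rfloor$ bits of $y$.
Let $h$ be its code and put $N=|h|+L$.
A sampler draws $s$ uniformly and outputs
\[
p=h\,0\,G(s,\ell)\,0\cdots0,\qquad p'=h\,1\,s\,0\cdots0 .
\]
The time exponents of the source and the sampler do not depend on $b$.
Choose $b$ large enough for Definition~\ref{def:average}, and so that $V$ halts within $t=N^b$ steps on all $N$-bit programs beginning with $h$, for large $N$.

Because of the ignored bits, the component of $p$ has at least $L^{b+1}>t$ vertices, and that of $p'$ has at least $2^{L/2-1}$.
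Both are giants, so $p\sim_tp'$ with probability at least $1-1/N$.

For seed length $n$, take $L=2n$.
Accept $y\in\zo^\ell$ if the component of $h0y0\cdots0$ at deadline $t$ has more than $4\cdot2^{N-\ell}$ vertices.
This bound is polynomial in $n$, so the test takes polynomial time.
By \eqref{eq:small} it accepts a uniform $y$ with probability at most $1/4$.
It accepts $G(s,\ell)$ with probability at least $1-1/N$ for all large $n$, a contradiction.
\end{proof}

\subsection{Hardness on Every Machine}

The same test shows that the two programs above are disconnected, so they do not form a hard query.
To obtain hard queries we iterate the construction.

\begin{theorem}[Machine-independent hardness; previewed in Theorem~\ref{pre:hard}]\label{thm:hard}
If one-way functions exist, then for every adjunction-universal $V$ the language $\Conn(V)$ is not easy on average.
In particular, $\Conn(V)\notin\BPP$.
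\end{theorem}

\begin{proof}
Suppose that $E$ witnesses that $\Conn(V)$ is easy on average.
For an integer $c\ge2$, chosen below, put
\[
n_i=2^{c^i},\qquad \ell_i=2n_{i+1},\qquad t_i=\ell_{i+1},
\]
and write $G_i(s)=G(s,\ell_i)$ for $s\in\zo^{n_i}$.

\emph{The source.}
On an input beginning with $10$, the source prints the empty string.
On any other input, of length $L$, it takes the largest $i$ with $\ell_i\le L-2$ and parses the input as $\mu uy$ with $|\mu|=2$ and $|y|=\ell_i$.
It runs $V(u)$ for $L$ steps.
If that run prints $x$, the source prints
\[
\begin{cases}
x\,y&\text{if }\mu=00,\\
x\,G_i(\text{the last $n_i$ bits of }u)&\text{if }\mu=01,\\
x\,G_i(\text{the first $n_i$ bits of }y)&\text{if }\mu=11.
\end{cases}
\]
If any of these steps fails, it rejects.
Let $h$ be its code and $d=|h|$.

\emph{The programs.}
Fix a starting index $j$.
For $i\ge j$, let $r=(r_j,\dots,r_{i-1})$ with $|r_k|=\ell_k$, and define
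\[
P_{j-1}=h\,10\,0^{n_j},\qquad
P_i(r,r_i)=h\,00\,P_{i-1}(r)\,r_i,\qquad
P'_i(r,s)=h\,11\,P_{i-1}(r)\,s\,0^{\ell_i-n_i}.
\]
Both programs of level $i$ have length
\[
N_{j,i}=n_j+(i-j+2)(d+2)+\sum_{k=j}^i\ell_k .
\]
For $j$ at least some $j_0$, we have $\ell_i\le N_{j,i}\le2\ell_i$.
Also $N_{j,i}$ strictly decreases in $j$, so the length determines $(j,i)$.

Define two samplers at these lengths, with arbitrary behavior at other lengths.
The first outputs the pair
\begin{equation}\label{eq:pair}
P_i(r,G_i(s)),\qquad P'_i(r,s)
\end{equation}
for uniform $r$ and $s$.
The second, for $i>j$, does the same but takes $r_{i-1}=G_{i-1}(s')$ for a uniform $s'$.
Let $\alpha_{j,i}$ and $\beta_{j,i}$ be the respective probabilities that the pair is connected at deadline $t_i$.

The time exponents of the source and of both samplers are independent of $c$, while $t_i\ge(2\ell_i)^{c-1}$ for large $i$.
We may therefore fix $c$, and then enlarge $j_0$, so that two conditions hold.
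First, for $i\ge j_0-1$, the machine $V$ halts within $t_i$ steps on every program of length at most $2\ell_i$ that begins with $h$.
Second, for $i\ge j\ge j_0$, the algorithm $E$ errs with probability at most $1/N_{j,i}$ on either sampler at deadline $t_i$.
At level $i$ the source runs $V(u)$ for at least $\ell_i=t_{i-1}$ steps.
By induction, $P_i(r,r_i)$ prints $r_j\cdots r_i$ within $t_i$ steps, and both programs in \eqref{eq:pair} print $r_j\cdots r_{i-1}G_i(s)$.

\emph{Released space compresses the next block.}
We claim that
\begin{equation}\label{eq:lift}
\alpha_{j,j}=1,\qquad \beta_{j,i}\ge\alpha_{j,i-1}\quad(i>j).
\end{equation}
Write $P=P_{i-1}(r)$.
Suppose that $P\sim_{t_{i-1}}u$, where the last $n_i$ bits of $u$ can be changed freely without leaving the fiber.
Let $u_s$ be $u$ with those bits replaced by $s$, and put $y=G_i(s)$ and $y'=s0^{\ell_i-n_i}$.
After the prefix $h$, follow the stages
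\[
00\,P\,y\ \to\ 00\,u_s\,y\ \to\ 01\,u_s\,y\ \to\ 01\,u_s\,y'\ \to\ 11\,u_s\,y'\ \to\ 11\,P\,y' .
\]
The first and last stages follow a path in the fiber of $P$.
The second and fourth flip one mode bit.
The third rewrites a field that mode $01$ ignores.
The output never changes, so the pair \eqref{eq:pair} is connected, for every $s$.

For $i=j$, take $u=P_{j-1}$.
For $i>j$ and the second sampler, take $u=P'_{i-1}(r_j,\dots,r_{i-2},s')$.
Its last $\ell_{i-1}-n_{i-1}\ge n_i$ bits are ignored, and it is connected to $P$ with probability $\alpha_{j,i-1}$.
This proves \eqref{eq:lift}.

\emph{The earlier block may be random.}
Given $y\in\zo^{\ell_i}$, a test $D_j$ draws a pair of level $i+1$ as the first sampler does, but with $r_i=y$, and runs $E$ at deadline $t_{i+1}$.
It takes time $\poly(n_i)$.
Up to an error of $1/N_{j,i+1}$, it accepts a uniform $y$ with probability $\alpha_{j,i+1}$ and a pseudorandom $y$ with probability $\beta_{j,i+1}$.
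A single uniform test can estimate the advantages of $D_{j_0},\dots,D_i$ by sampling and then run the best one.
So the largest of these advantages is $n_i^{-\omega(1)}$.
For all large $i$ and all $j_0\le j\le i$, it follows that
\[
\alpha_{j,i+1}\ge\beta_{j,i+1}-1/n_i\ge\alpha_{j,i}-1/n_i .
\]
The series $\sum 1/n_i$ converges and $\alpha_{j,j}=1$.
Hence we can fix a constant $j$ such that $\alpha_{j,i}\ge1/2$ for every $i\ge j$.

\emph{Breaking the generator.}
Given $y\in\zo^{\ell_i}$, draw $r$ uniformly, and accept if the component of $P_i(r,y)$ at deadline $t_i$ has more than $n_i$ vertices.
This takes time $\poly(n_i)$.
For uniform $y$ the target is uniform, so \eqref{eq:small} bounds the acceptance probability by
\[
2^{\,n_j+(i-j+2)(d+2)-c^i},
\]
which tends to zero as $i$ grows.
The component of $P'_i(r,s)$ has at least $2^{n_{i+1}}$ vertices.
So the test accepts $G_i(s)$ with probability at least $\alpha_{j,i}\ge1/2$.
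This contradicts Fact~\ref{fact:prg}.
The last assertion follows from Lemma~\ref{lem:search}.
\end{proof}

\section{A Machine with Unique Giants}\label{sec:easy}

We describe one construction with some data left unspecified.
We then supply the data in two ways, for the worst case and for the average case.

\subsection{Ports, Relays, and Phases}

Fix an adjunction-universal machine $A$ and an integer $C\ge17$.
A program of length $N=n+2$ has two mode bits and an $n$-bit \emph{body}.
Until stated otherwise, $n$ is at least a sufficiently large constant $n_0$.
Put $\kappa=\lceil8\log n\rceil$, $k=2\kappa+1$ and $m=n-k$.
A body is a pair $(g,w)$ of a \emph{tag} $g\in\zo^k$ and a \emph{site} $w\in\zo^m$.
Phase $j\ge1$ has parameters
\[
\tau_j=n^{C^j},\qquad D_j=2^{j+2},\qquad R_j=32^jn .
\]
It is \emph{active} if $\tau_j\le2^N$.
For an active phase we have
\begin{equation}\label{eq:params}
j\le\log n,\qquad R_j\le n^6,\qquad n^{D_j}\le\tau_j,\qquad 2^{k+3}\le\tau_j .
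\end{equation}
A ball of radius $D$ in $Q_m$ has at most $n^D$ sites.

A \emph{label} is a triple $(j,l,r)$ of positive integers with $j$ active, $l\le m$ and $r\le R_j$.
There are at most $n^8$ labels, so we encode each as a string $\xi\in\zo^\kappa$.
Its \emph{cell} is the set of tags of the form $0\xi\zeta$ or $1\zeta\xi$ with $\zeta\in\zo^\kappa$.
Cells are disjoint, and each is connected through the edge from $0\xi\xi$ to $1\xi\xi$.
The cells of any $\xi$ and $\xi'$ are adjacent, through the edge from $0\xi\xi'$ to $1\xi\xi'$.

\begin{definition}[The data of an active phase]
Phase $j$ has a tag map $g_j:\zo^m\to\zo^k$, a mark map $\sigma_j:\zo^m\to\zo^{\lceil\log2\tau_j\rceil}$ and a hub map $\rho_j:\zo^{\le\tau_j}\to\zo^m$.
It also assigns to every edge $e$ of $Q_m$ a list $\Lambda_j(e)$ of at most $R_j$ distinct strings of length at most $\tau_j$.
These data determine the following notions, by induction on $j$.
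\begin{enumerate}
\item A site $w$ is \emph{selected} if it was not selected in an earlier phase, its mark is zero, and no other site within distance $D_j$ has mark zero.
The body $(g_j(w),w)$ is then a \emph{terminal}.
\item The pair $(w,x)$ is a \emph{new request} if $w$ is selected and $A$ prints $x$ on its terminal within $\tau_j$ steps.
It is an \emph{old request} if $x$ was live in some phase $i<j$ and $w=\rho_i(x)$.
\item Let $w^{(l)}$ be $w$ with its first $l$ bits replaced by those of $\rho_j(x)$.
The \emph{route} of a pair $(w,x)$ is $e_1,\dots,e_m$, where $e_l$ is the edge in direction $l$ at $w^{(l)}$.
This edge also contains $w^{(l-1)}$.
The pair is \emph{carried} if $x\in\Lambda_j(e_l)$ for all $l$.
\item The string $x$ is \emph{live} if it is on the list of the edge in direction $m$ at $\rho_j(x)$, and all its old requests are carried.
\end{enumerate}
\end{definition}

The machine $V$ \emph{releases} three kinds of programs in phase $j$, the last two only if the phase is active.
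\begin{itemize}
\item A \emph{base program} $00p$ is released, with the outcome of $A(p)$, in the first phase for which $A(p)$ halts within $\tau_j$ steps.
\item A \emph{port} $01(g,w)$, for any tag $g$, is released with output $x$ if $(w,x)$ is a carried new request and $x$ is live.
\item Consider a \emph{relay} $11(g,v)$ whose tag lies in the cell of $(j,l,r)$, and let $x$ be the $r$th entry, if any, on the list of the edge in direction $l$ at $v$.
It is released with output $x$ if $x$ is live, the first $l-1$ bits of $v$ and $\rho_j(x)$ agree, and $x$ is on the lists of the edges $e_l,\dots,e_m$ of the route of $(v,x)$.
\end{itemize}
Programs that are never released diverge.

Say that the data have \emph{exponent $\gamma$} if one procedure, given $n$ and an active $j$, evaluates the maps, lists, selection and liveness of any phase up to $j$ in time $\tau_j^\gamma$.

\begin{lemma}[Synchronized release]\label{lem:clock}
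If the data have some exponent, then $V$ can be implemented as an adjunction-universal machine with these properties.
For $n\ge n_0$, all programs released in phase $j$ halt at one time $T_j$, where $T_1<T_2<\cdots$ and $\tau_j^6\le T_j\le\tau_j^{\gamma'}$ for a constant $\gamma'$.
At smaller lengths there are no giants.
\end{lemma}

\begin{proof}
After measuring $N$, run a worker and a clock in lockstep on disjoint tapes.
The clock sees only $N$.
It spaces signals $j-1$ and $j$ by a fixed polynomial in $\tau_j$, at least $\tau_j^6$ and long enough for the worker to process phase $j$ and write the output.
A program released in phase $j$ halts at signal $j$.
For $n<n_0$, run only base programs, after a delay of $2^{n_0+2}$ steps.

Use $00\langle M\rangle_A$ as the code of $M$.
If $A$ halts on a body in $u$ steps, its base program is released in a phase with $\tau_j\le\max(n,u)^C$.
So the overhead is one fixed polynomial, and divergence is preserved.
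\end{proof}

The next property holds whatever the data are.

\begin{lemma}[One backbone]\label{lem:backbone}
All ports and relays in a fiber of $V$ lie in one component.
\end{lemma}

\begin{proof}
The relays at one site with tags in one cell have the same outcome and form a connected set, which we also call a cell.
Suppose that the cell $(j,l,r)$ at $v$ prints $x$.
Its release conditions do not involve bit $l$ of $v$.
So the same cell at $v^{(l)}$, which is equal or adjacent to it, also prints $x$.
If $l<m$, then $x$ is some entry $r'$ of $\Lambda_j(e_{l+1})$, and the adjacent cell $(j,l+1,r')$ at $v^{(l)}$ prints $x$.
Continuing, we reach the unique cell of the form $(j,m,\cdot)$ at $\rho_j(x)$ that prints $x$.
Call it the hub of phase $j$; it exists whenever $x$ is live in that phase.

If $x$ is live and $(w,x)$ is carried in phase $j$, then a cell $(j,1,\cdot)$ at $w$ prints $x$.
For a new request, this cell is adjacent to the cube of ports at $w$.
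For an old request from phase $i$, it is adjacent to the hub of phase $i$.
Liveness requires all old requests to be carried.
Thus every port and relay for $x$ is connected to the latest released hub for $x$.
\end{proof}

A body $p$ is \emph{large} in phase $j$ if it lies in a component with at least $\tau_j^6$ vertices of some fiber $\Fib_A(x,n,\tau_j)$.
Let $B_j(p)$ consist of the first $\tau_j^6$ vertices found by breadth-first search from $p$.
A large body is \emph{stranded} if $B_j(p)$ contains no terminal of phase $j$ at whose site the ports are released.

\begin{lemma}[A second giant is stranded]\label{lem:stranded}
Suppose that two programs lie in different giants of one fiber at a deadline $t$ with $T_j\le t<T_{j+1}$.
Then phase $j$ is active, and one of the two bodies is stranded in it.
\end{lemma}

\begin{proof}
A giant exists, so $\tau_j\le t<2^N$.
By Lemma~\ref{lem:backbone}, one of the two giants contains only base programs.
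It is a copy of a component of $\Fib_A(x,n,\tau_j)$ with more than $\tau_j^6$ vertices, so its bodies are large.
If it contained a terminal with released ports, one mode flip would lead to a port printing $x$.
\end{proof}

\subsection{Choosing Terminals and Hubs}

Let $X_j(e)$ be the set of strings $x$ having a request in phase $j$ whose route uses $e$.
A \emph{seed} specifies $g_j$, $\sigma_j$ and $\rho_j$ as independent members of $\tau_j^4$-wise independent hash families.
Polynomials over a binary field give such families, with seed length and evaluation time $\poly(\tau_j)$.

\begin{lemma}[Most seeds are good]\label{lem:seed}
Fix arbitrary data for the phases before an active phase $j$.
With probability at least $1-2^{-n}$, a uniform seed satisfies:
\begin{enumerate}
\item[(i)] for every large body $p$, the set $B_j(p)$ contains a terminal of phase $j$;
\item[(ii)] for every edge $e$, we have $|X_j(e)|<R_j$.
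\end{enumerate}
\end{lemma}

\begin{proof}
Write $\tau=\tau_j$ and $R=R_j$, and recall \eqref{eq:params}.

\emph{Terminals.}
The sites occurring in $B_j(p)$ form a connected set $S\subseteq\zo^m$ with $|S|\ge\tau^6/2^k\ge8\tau^5$.
Sites selected in phase $i$ are more than $D_i$ apart.
A tour of a spanning tree of $S$ has length less than $2|S|$, so $S$ contains at most $\max(1,2|S|/D_i)$ of them, as in \cite[Lemma 4.7]{Myr26}.
Since $\sum_{i\ge1}2/D_i=1/2$, at least $|S|/2-j\ge\tau^5$ sites of $S$ have never been selected.

Greedily choose $\tau^3$ of these sites that are pairwise more than $2D_j$ apart; each choice discards at most $\tau^2$ sites.
For each chosen $w$, fix a tag $g$ with $(g,w)\in B_j(p)$.
This body is a terminal with probability at least
\[
2^{-k}\cdot\frac1{4\tau}\cdot\frac12\ge\tau^{-2}.
\]
These events depend on disjoint balls with at most $\tau^4$ sites in all, so they are independent.
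They all fail with probability at most $\exp(-\tau)$.
There are $2^n$ bodies.

\emph{Congestion.}
An old request from phase $i$ at site $w$ appears on the phase-$i$ list of the edge in direction $m$ at $w$.
So each site has at most $W=1+\sum_{i<j}R_i\le R/31$ requests.
The requests do not depend on $\rho_j$.

Let $e$ have direction $l$.
A request $(w,x)$ uses $e$ exactly when $w$ agrees with $e$ after coordinate $l$ and $\rho_j(x)$ agrees with $e$ before coordinate $l$.
At most $2^lW$ strings $x$ have a request meeting the first condition, and each meets the second with probability $2^{1-l}$.
By $R$-wise independence,
\[
\Pr\bigl[|X_j(e)|\ge R\bigr]\le\frac{(2W)^R}{R!}\le\Bigl(\frac{6W}{R}\Bigr)^R\le4^{-R}.
\]
There are at most $n2^n$ edges and $R\ge32n$.
A union bound over bodies and edges completes the proof.
\end{proof}

\subsection{The Worst Case}

\begin{theorem}[Unique giants; previewed in Theorem~\ref{pre:worst}]\label{thm:worst}
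If $\Pt=\NP$, there is a machine $V$ satisfying the reference conditions such that no fiber of $V$ has two giants.
For this machine, $\Conn(V)\in\Pt$.
\end{theorem}

\begin{proof}
In each active phase, take the lexicographically first seed satisfying (i) and (ii), and let $\Lambda_j(e)$ list $X_j(e)$ in order.
Every request is then carried, and every string with a request is live.
By (i), no body is stranded.

It remains to bound the running time.
Suppose that the earlier phases can be evaluated in time $\tau_j$.
The seed and the list entries of phase $j$ are then defined by a fixed number of quantifiers over circuits constructible in time $\poly(\tau_j)$.
The polynomial hierarchy collapses to $\Pt$, so all phases up to $j$ can be evaluated in time $\tau_j^\gamma$.
Here $\gamma$ is independent of $j$ and $C$, because constant factors are absorbed by taking $n_0$ large.
Choose $C\ge\gamma$.
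Then $\tau_j^\gamma\le\tau_{j+1}$, and by induction the data have exponent $\gamma$.
Now apply Lemmas~\ref{lem:clock}, \ref{lem:stranded} and~\ref{lem:search}, and Fact~\ref{fact:source}.
\end{proof}

\begin{corollary}[Consequences of either answer; previewed in Theorem~\ref{pre:worst}]\label{cor:barrier}
If $\Conn(V)$ is $\PSPACE$-complete for every $V$ satisfying the reference conditions, then $\Pt=\NP$ implies $\Pt=\PSPACE$.
If it is not, then $\Pt\ne\PSPACE$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:worst}.
If $\Pt=\PSPACE$, every nontrivial language in $\PSPACE$ is complete, which gives the second.
\end{proof}

\subsection{The Average Case}

On average, the lists need not be complete.
It is enough that they contain the targets a sampler is likely to produce.

\begin{theorem}[Unique giants on average; previewed in Theorem~\ref{pre:char}]\label{thm:average}
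Suppose that $\derand$ and that infinitely-often one-way functions do not exist.
Then some machine $V$ satisfying the reference conditions has unique giants on average, and $\Conn(V)$ is easy on average.
\end{theorem}

\begin{proof}
\emph{A universal inverter.}
Consider the function that maps $(\Pi,z)$, with $|z|=\ell$ and $|\Pi|=\lceil\log\ell\rceil$, to $\Pi$ together with the output of the program $\Pi$ on $z$ within $\ell$ steps.
Programs may be padded.
Apply Fact~\ref{fact:invert} with error $\ell^{-3}$.
Each $\Pi$ has probability at least $1/(2\ell)$ and is part of the output.
So, for all large $\ell$, one algorithm $I$ inverts each such program distributionally with error at most $1/\ell$.
We fix $I$ before choosing $C$.

\emph{The function to invert.}
Consider an active phase $j$, write $\tau=\tau_j$, and suppose that the earlier phases can be evaluated in time $\tau$.
Define a distribution $\mu_j$ on bodies as follows.
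Choose a machine description of $\lceil\log n\rceil$ bits uniformly, and run it on $1^N$ for $\tau$ steps with random coins.
If it outputs two $N$-bit programs, return the body of a random one of them; otherwise return $0^n$.

An input $z$ of the function $f$ consists of a seed $\theta$, coins producing $p\sim\mu_j$, and an index $\iota$ of $\lceil2\log n\rceil$ bits.
Suppose that $p$ is large and that $B_j(p)$ contains a terminal under $\theta$.
Let $(w,x)$ be the request of the first such terminal.
The \emph{needed edges} are those on the routes of $(w,x)$ and of the old requests for $x$; there are at most $n^2$.
If there is an $\iota$th needed edge $e$, put $f(z)=(\theta,e)$, and call $x$ the target of $z$.
In all other cases $f(z)$ is the empty string.

The function $f$ runs in time $\poly(\tau)$.
Its program consists of $n$, $j$ and the text of the procedure being defined, which is available by the recursion theorem and is called only for earlier phases.
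For large $n$ this program has fewer than $\log\tau$ bits.
After padding $z$ to length $\poly(\tau)$, the algorithm $I$ therefore inverts $f$ with statistical error at most $1/\tau$.

\emph{The lists.}
Let $\omega$ consist of $\tau$ independent random tapes for $I$.
To compute $\Lambda_j(e)$, run $I$ on $(\theta,e)$ with each tape and discard every result that is not a preimage.
List the distinct targets of the remaining results, keeping at most $R_j$.
They all lie in $X_j(e)$, so nothing is cut off when $\theta$ satisfies (ii).

Take $z$ and $\omega$ uniform, and condition on a value $y=f(z)=(\theta,e)$ with $\theta$ satisfying (ii).
Let $\pi(x)$ be the conditional probability that $z$ has target $x$.
Let $\pi'(x)$ be the probability that $I$ returns a preimage with target $x$, and let $\delta_y$ be the statistical error of $I$ at $y$.
The target of $z$ is missing from $\Lambda_j(e)$ with probability
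\[
\sum_{x\in X_j(e)}\pi(x)(1-\pi'(x))^\tau
\le\delta_y+\sum_{x\in X_j(e)}\pi'(x)(1-\pi'(x))^\tau
\le\delta_y+\frac{R_j}{\tau}.
\]
The average of $\delta_y$ is at most $1/\tau$, and $\iota$ is uniform on at most $2n^2$ values.
If $x$ is listed on every needed edge, then $(w,x)$ is carried and $x$ is live, so $p$ is not stranded.
With Lemma~\ref{lem:seed}, this gives
\[
\Pr_{\theta,\ \omega,\ p\sim\mu_j}[p\text{ is stranded}]\le2^{-n}+2n^2\,\frac{R_j+1}{\tau}\le n^{-8}.
\]

\emph{Fixing the randomness.}
Being stranded is decided by a circuit of size $\poly(\tau)$ whose inputs are $\theta$, $\omega$ and the coins for $p$.
Fix the bits of $(\theta,\omega)$ one at a time, using $\derand$ to estimate the two conditional probabilities and taking the smaller estimate; compare \cite{Gol11}.
With accuracy $1/\poly(\tau)$, this yields data for which
\begin{equation}\label{eq:strand}
\Pr_{p\sim\mu_j}[p\text{ is stranded}]\le n^{-3}.
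\end{equation}
The whole phase takes time $\tau^\gamma$, with $\gamma$ independent of $j$ and $C$.
As in Theorem~\ref{thm:worst}, taking $C\ge\gamma$ and then $n_0$ large closes the induction.
Lemma~\ref{lem:clock} now provides $V$ and $\gamma'$.

\emph{Arbitrary samplers.}
Given $a$, put $b=C\gamma'(a+1)$, and let $t\ge N^b$.
Before time $T_1$ all fibers are empty, so assume $T_j\le t<T_{j+1}$.
Then $t<\tau_j^{C\gamma'}$, and hence $\tau_j\ge N^{a+1}$.
For large $N$, a fixed sampler of exponent $a$ finishes within $\tau_j$ steps, and $\mu_j$ chooses its description with probability at least $1/(2n)$.
If phase $j$ is active, \eqref{eq:strand} shows that one of the sampler's two bodies is stranded with probability at most $4n\cdot n^{-3}\le1/N$.
Lemmas~\ref{lem:stranded} and~\ref{lem:search} and Fact~\ref{fact:source} finish the proof.
\end{proof}

\begin{corollary}[The characterization; previewed in Theorem~\ref{pre:char}]\label{cor:characterization}
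Assume $\derand$.
Some adjunction-universal machine has unique giants on average if and only if infinitely-often one-way functions do not exist.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:two-giants} and~\ref{thm:average}.
\end{proof}

\section{Hardness for Polynomial Space with a Random Oracle}\label{sec:oracle}

In this section all machines may query a uniformly random function $\Orc:\zo^*\to\zo$.
Queries are written on a tape, so a run of $t$ steps makes at most $t$ queries, each of length at most $t$.
A machine is adjunction-universal relative to $\Orc$ if it simulates by adjunction every source with oracle $\Orc$.

\begin{theorem}[Random-oracle hardness; previewed in Theorem~\ref{pre:oracle}]\label{thm:oracle}
With probability one over $\Orc$, the following holds for every $V$ that is adjunction-universal relative to $\Orc$.
Every language in unrelativized $\PSPACE$ reduces to $\Conn(V^{\Orc})$ by a deterministic polynomial-time many-one reduction with access to $\Orc$.
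\end{theorem}

\subsection{The Reduction}

Take $B$ and $\varepsilon$ from Fact~\ref{fact:gap}, and put $\Delta=B+2$ and $\eta=\varepsilon/(\Delta+2)$.
Consider an instance with $M$ clauses, and let $\lambda=\lceil\log M\rceil$.
After deleting unused variables and renaming the others, there are $2^{O(M\lambda)}$ such instances.

The $3M$ occurrences of literals are called \emph{items}.
The graph $\Gamma$ joins two items if they share a clause or are complementary.
Each item $u$ has degree $d_u$ between $2$ and $\Delta$.
An independent set is a consistent choice of literals from distinct clauses, so it has at most $M$ items.
Choosing the first true literal in every clause turns the two given assignments into independent sets $I_\inn$ and $I_\out$ of size $M$.

Fix an oracle machine $V$, a string $h$ and an integer $a$, and put $t=M^a$.
We take $a$ large enough that the source $F$ defined below halts within $t$ steps on inputs of length at most $M^2$.
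A \emph{word} has $w=K\lambda$ bits, where the constant $K$ is chosen in Lemma~\ref{lem:extract}.
Throughout, $M$ is large in terms of $K$ and $h$, and constants in $O(\cdot)$ do not depend on $K$.

\paragraph{\emph{The target.}}
Give each edge $e$ of $\Gamma$ a string $y_e$ of two words.
These strings are read from distinct oracle positions of length $t+1$, which no $t$-step run can query.
A \emph{seed} for an item $u$ is a string $s$ of $2d_uw+2\lambda$ bits.
Let $H(u,s)$ be the string of $2d_u+1$ words whose $i$th bit is the oracle's answer to $\langle u,s,i\rangle$, an injective encoding of length less than $t$.

Let $s_u$ be the first seed for which $H(u,s_u)$ begins with the strings $y_e$ of the edges at $u$, in a fixed order.
Exhaustive search finds it in time $\poly(M)$ if it exists.
Let $z_u$ be the last word of $H(u,s_u)$.
The target $x$ is the concatenation of all $y_e$ and all $z_u$; let $X$ be its number of words.
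We say that $u$ \emph{covers} $z_u$ and the words of the edges at $u$.

\paragraph{\emph{The source.}}
An input of $F$ has a header containing $\Gamma$ and $w$, a selector bit, two directories, and a heap of $X-M+B+2\Delta+1$ words.
A directory names an independent set $I$.
For each $u\in I$, it contains the last $2\lambda$ bits of a seed and the heap addresses of the first $2d_u$ words of that seed.
It also contains a heap address for each word of the target that $I$ does not cover.
The source reads the selected directory, computes the covered words through $H$, fetches the other words, and prints the result.
It rejects malformed inputs, and it is one polynomial-time machine independent of $K$.

The header and the directories take $O(M\lambda)$ bits.
So an input of $F$, prefixed by $h$, has length
\begin{equation}\label{eq:length}
N=|x|-wM+O(M\lambda)\le M^2 .
\end{equation}
A \emph{layout} of $I$ is an input whose selected directory names $I$ and which correctly stores the seeds $s_u$, for $u\in I$, and the uncovered words of $x$, at distinct addresses.
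It occupies $X-|I|$ heap words.
The reduction outputs $(x,1^t,p_\inn,p_\out)$, where the two programs are $h$ followed by layouts of $I_\inn$ and $I_\out$.

\begin{lemma}[Completeness]\label{lem:complete}
Suppose that all seeds exist, and that $V(hz)$ reproduces $F(z)$ within $t$ steps whenever $|hz|=N$.
Then $p_\inn\sim_tp_\out$ for every yes-instance.
\end{lemma}

\begin{proof}
Follow the sequence of satisfying assignments.
When a variable changes, remove the at most $B$ chosen items on that variable, and then add newly true items in their clauses.
At the end, switch to $I_\out$ one clause at a time.
This leads from $I_\inn$ to $I_\out$ by single additions and removals, through independent sets of size at least $M-B$.

A layout of such a set has at least $2\Delta+1$ free heap words.
An \emph{update} writes into free words, rewrites the unselected directory, and flips the selector.
Only the last flip affects anything that $F$ reads, so an update between two layouts is a path in the fiber.
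One update can add an item $u$, writing $2d_u$ words, or remove it, writing $2d_u+1$ words.
An update can also move a word to a free address, or leave the heap unchanged.
Since unread bits may be flipped freely, all layouts of one set are connected to each other.
\end{proof}

\subsection{What a Short Program Must Query}

A computation \emph{hits} an item $u$ if it queries a bit of $H(u,s_u)$.
An $N$-bit program $v$ has $N+1$ \emph{companion} computations, each cut off after $t$ steps.
They are the runs of $V$ on the neighbors of $v$, and the run of $F$ on $v$ without its first $|h|$ bits.
Write $e(S)$ for the number of edges of $\Gamma$ inside $S$.

\begin{lemma}[Extraction]\label{lem:extract}
There is a constant $K$ such that, for all large $M$, the following holds with probability at least $1-2^{-M}$, simultaneously for all instances with $M$ clauses.
All seeds exist.
Moreover, if $V$ prints $x$ on $v\in\zo^N$ within $t$ steps and hits the set $S$, and a companion of $v$ hits the set $S'$, then
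\begin{equation}\label{eq:extract}
|S|-2e(S)-|S'\setminus S|>(1-\eta)M .
\end{equation}
\end{lemma}

\begin{proof}
Fix an instance.
A given item has no seed with probability at most $\exp(-2^{2\lambda})\le\exp(-M^2)$.

\emph{Planting.}
Write $y=(y_e)_e$ and $s=(s_u)_u$.
Whether \eqref{eq:extract} fails is determined by $y$, $s$ and the restriction of $\Orc$ to strings of length at most $t$.
In the \emph{planted} experiment, draw $s$, $x$ and an oracle $\Orc_0$ uniformly and independently.
Then obtain $\Orc$ by overwriting each $H(u,s_u)$ with the words of $x$ that $u$ covers.

Let $\nu$ be the uniform probability of one restricted oracle.
Consider an outcome $(y,s,\Orc)$ of the real experiment in which all seeds exist.
Its real probability is at most $2^{-|y|}\nu$.
Its planted probability is
\[
2^{-|y|-|s|}\cdot\nu\cdot2^{\sum_u2d_uw}=2^{-|y|}\nu\cdot2^{-6M\lambda}.
\]
So it suffices to bound the planted failure probability and multiply by $2^{6M\lambda}$.

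\emph{Encoding.}
Fix $\Orc_0$, and suppose that $v$ and a companion violate \eqref{eq:extract}.
Run $V(v)$ first and the companion second.
Encode $(s,x)$ by:
\begin{enumerate}
\item the program $v$;
\item the choice of companion, the sets $S$ and $S'$, and the time of the first hit of each item of $S\cup S'$, in $O(M\lambda)$ bits altogether;
\item the words of $x$ covered by $S$, which number $|S|+2\sum_{u\in S}d_u-2e(S)$;
\item the seeds $s_u$ for $u\notin S\cup S'$.
\end{enumerate}
To decode, simulate $V(v)$ with $\Orc_0$.
The query made at the first hit of $u$ reveals $s_u$.
From that query on, answer queries to $H(u,s_u)$ from part (3).
Every answer is then correct, so the simulation prints $x$.
Next simulate the companion in the same way, taking the answers from $x$.
This reveals the seeds of $S'\setminus S$, and part (4) supplies the rest.

The omitted seeds have at least $2w\sum_{u\in S}d_u+w|S'\setminus S|$ bits.
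By \eqref{eq:length} and the failure of \eqref{eq:extract}, the encoding has length at most
\[
|s|+N+w\bigl(|S|-2e(S)-|S'\setminus S|\bigr)+O(M\lambda)
\le|s|+|x|-\eta wM+O(M\lambda).
\]
The pair $(s,x)$ is uniform, so the planted failure probability is at most $2^{-\eta KM\lambda+O(M\lambda)}$.
Passing to the real experiment and summing over all instances costs a factor $2^{O(M\lambda)}$.
A sufficiently large $K$ gives the lemma.
\end{proof}

\subsection{Soundness}

The term $|S'\setminus S|$ in \eqref{eq:extract} prevents the extracted set from jumping.

\begin{lemma}[Soundness]\label{lem:sound}
If the conclusion of Lemma~\ref{lem:extract} holds and $(x,1^t,p_\inn,p_\out)\in\Conn(V^{\Orc})$, then the instance is not a no-instance.
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_L$ be a path from $p_\inn$ to $p_\out$ in the fiber.
Let $S_l$ be the set hit by $V(v_l)$, and let $I_l$ consist of the items of $S_l$ with no neighbor in $S_l$.
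Then $I_l$ is independent, and $|S_l|-2e(S_l)\le|I_l|\le M$.
By \eqref{eq:extract}, for the hit set $S'$ of any companion of $v_l$,
\[
|I_l|>(1-\eta)M,\qquad |S'\setminus S_l|<\eta M .
\]
In particular, both $S_l\setminus S_{l+1}$ and $S_{l+1}\setminus S_l$ have fewer than $\eta M$ items.
An item of $I_l\setminus I_{l+1}$ lies in the former set or has a neighbor in the latter.
Hence
\[
|I_l\cap I_{l+1}|\ge\bigl(1-(\Delta+2)\eta\bigr)M=(1-\varepsilon)M .
\]

The companion of $v_0$ that runs $F$ hits all of $I_\inn$, so $|I_\inn\setminus S_0|<\eta M$.
Each item of $I_0\setminus I_\inn$ shares its clause with an item of $I_\inn$, and that item lies outside $S_0$.
The items of $I_0$ lie in distinct clauses, so $|I_0\cap I_\inn|\ge(1-2\eta)M$.
The same holds for $I_L$ and $I_\out$.

Thus consecutive sets in $I_\inn,I_0,\dots,I_L,I_\out$ share at least $(1-\varepsilon)M$ items.
For each set choose an assignment making its literals true, using the given assignments at the two ends.
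Pass from each assignment to the next by changing, one at a time, the variables on which they differ.
The shared literals stay true, so at least $(1-\varepsilon)M$ clauses are satisfied throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
There are countably many triples $(V,h,a)$.
By Lemma~\ref{lem:extract} and the Borel--Cantelli lemma, almost every $\Orc$ satisfies the conclusion of Lemma~\ref{lem:extract} for each triple and all sufficiently large $M$.
Fix such an oracle, and a machine $V$ that is adjunction-universal relative to it.
Let $h$ be the code of $F$.
Choose $a$ so that $V(hz)$ reproduces $F(z)$ within $M^a$ steps whenever $|hz|\le M^2$ and $M$ is large.
By Lemmas~\ref{lem:complete} and~\ref{lem:sound}, the reduction is correct for all large $M$.
The remaining instances are solved by exhaustive search and sent to a fixed member or nonmember of $\Conn(V^{\Orc})$.
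Fact~\ref{fact:gap} completes the proof.
\end{proof}

\end{document}
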